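# Scenario approximations of stochastic optimization problems subject to several linear measurability constraints

Claude

*Autonomous unpublished manuscript*

We study problems in which several decisions, taken in compact sets, must each be measurable with respect to their own linear observation of a noise having a density. A scenario approximation replaces the law of the noise by a finitely supported measure and keeps the observation maps. We first give a problem with Gaussian noise, eleven scalar sensors and a smooth cost for which no such approximation converges. For almost all sensor locations, every finite scenario set has optimal value zero, whereas the true value is positive.

We then assume that any two observations are nested or linearly independent, which is automatic for scalar observations. We prove that an optimal solution exists for every nonnegative cost that is lower semicontinuous in the decisions. If moreover the observation matrices have algebraic entries, an explicit randomized scenario approximation converges for every bounded cost that is continuous in the decisions. Neither convexity nor a joint density of the observations is required. The proofs use the inverse theorem for the Gowers norms.

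*Key words:* stochastic programming; measurability constraints; static teams; discretization; nilmanifolds

*MSC2020 Subject Classification:* Primary: 90C15, 49M25; Secondary: 49J45, 11B30

---

## 1. Introduction

Let $\boldsymbol\xi$ be a noise with law $\mu$ on $\mathbb R^d$. For $i=1,\dots,k$, a decision $\boldsymbol u_i$ is taken in a compact metric space $U_i$ and must be $\sigma(H_i\boldsymbol\xi)$-measurable, where $H_i$ is a real matrix. A *policy* is a family $\gamma$ of Borel maps $\gamma_i$ with values in $U_i$. We write
$$\gamma(x)=\big(\gamma_1(H_1x),\dots,\gamma_k(H_kx)\big)\in U:=U_1\times\dots\times U_k .$$
Given a Borel cost $j:U\times\mathbb R^d\to[0,+\infty]$ and a finite measure $\nu$, set
$$V(\nu):=\inf_\gamma\int j\big(\gamma(x),x\big)\,\nu(dx). \tag{1}$$
The problem is to compute $V(\mu)$. The information of decision $i$ depends only on the row space $W_i$ of $H_i$.

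**Remark 1.1.** Multi-stage stochastic programs are the case $W_1\subset\dots\subset W_k$. In general, (1) is a static team problem in the sense of Radner [19].

Two cases are well understood.

- When the observations are *nested*, dynamic programming applies, and scenario trees are the standard discretization [18].
- When $\mu$ has a density and the sum of the $W_i$ is *direct*, the observations have a joint density. Weak compactness of randomized policies then yields optimal solutions [17, 12, 21].

Three sensors reading $x_1$, $x_2$ and $x_1+x_2$ fall in neither case.

There are two ways to make (1) finite.

(i) Replace each $\sigma(H_i\boldsymbol\xi)$ by a finite subfield, and discretize the noise separately. This is the method advocated by Carpentier, Chancelier and De Lara [5]. Restricting the information yields upper bounds, but does not tell how far they are from $V(\mu)$.

(ii) Replace $\mu$ by a finitely supported measure $\nu$ and compute $V(\nu)$. We call this a *scenario approximation*. Scenario trees are of this kind. If $\nu$ is random and $\mathbb E\,\nu\le\mu$, then $\mathbb E\,V(\nu)\le V(\mu)$, which is the usual source of lower bounds [15].

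The counterexample of [5] shows that a badly chosen scenario set gives a wrong limit. For that problem, a scenario tree gives the right one. Can the scenarios always be chosen well?

The answer depends on the arithmetic of the matrices $H_i$. In §2 we give a problem with transcendental coefficients for which every scenario set fails. In §3 we consider observations that are pairwise nested or linearly independent. We show that optimal solutions exist, and that a convergent scenario approximation exists whenever the coefficients are algebraic. Both results follow from a description of the weak limits of policies, proved in §4. Earlier work is discussed in §5.

## 2. A problem for which every scenario set fails

### 2.1 Formulation

The noise is a standard Gaussian vector in $\mathbb R^3$. We identify $x=(x_0,x_1,x_2)$ with the parabola $P_x(s)=x_0+sx_1+s^2x_2$. Eleven sensors are placed at distinct points $s_0=0,s_1,\dots,s_{10}$. Decision $u_a\in[0,1]$ is a function of $P_x(s_a)$, and
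$$j(u,x)=\sin^2\Big(\pi\Big(\sum_{a=0}^{10}u_a-x_1^2\Big)\Big). \tag{2}$$
We shall also consider the one-parameter family of locations
$$s_a=t+a,\qquad s_{5+a}=-t+a\qquad(a=1,\dots,5),\qquad 2t\notin\mathbb Z. \tag{3}$$

**Theorem 2.1.** *For all distinct locations, $V(\mu)>0$. Suppose that $s_1,\dots,s_{10}$ are algebraically independent over $\mathbb Q$, as is the case for Lebesgue-almost every choice, or that they are given by (3) with $t$ transcendental. Then $V(\nu)=0$ for every finitely supported measure $\nu$.*

The two assertions are proved in §2.2 and §2.3.

### 2.2 Exact problem

By Theorem 3.1 below, whose proof does not use this section, the infimum $V(\mu)$ is attained. If it is zero, there are measurable maps $f_a:\mathbb R\to\mathbb R/\mathbb Z$ such that
$$\sum_a f_a\big(P_x(s_a)\big)=x_1^2 \pmod 1\quad\text{for almost every }x. \tag{4}$$

Fix $a$ and real numbers $h_b$, $b\ne a$. Choose vectors $v_b$ with $P_{v_b}(s_b)=0$ and $P_{v_b}(s_a)=h_b$. Taking finite differences of (4) along these ten vectors shows that all differences of order ten of $f_a$ vanish almost everywhere.

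Such a function is almost everywhere a real polynomial modulo 1. Indeed, suppose that the differences of order $r+1$ of $f$ vanish. Then $\Delta_{h_1}\cdots\Delta_{h_r}f$ is almost everywhere a constant, which is continuous in $(h_1,\dots,h_r)$ and additive in each variable. Lifting it to $\mathbb R$ shows that it equals $c\,h_1\cdots h_r$ for some $c$. The differences of order $r$ of $f(y)-cy^r/r!$ therefore vanish, and we conclude by induction.

With the $f_a$ replaced by polynomials, the two sides of (4) differ by an integer-valued polynomial on $\mathbb R^3$, hence by a constant. The terms of degree two give
$$\sum_a c_a\,(x_0+s_ax_1+s_a^2x_2)^2=x_1^2$$
for some reals $c_a$. The coefficient of $x_1^2$ gives $\sum c_as_a^2=1$, and that of $x_0x_2$ gives $\sum c_as_a^2=0$. This contradiction proves $V(\mu)>0$.

### 2.3 Discretized problems

Let $\nu$ have finite support. Let $L\subset\mathbb R$ be the field generated by the $s_a$ and the coordinates of the scenarios. There is a derivation $\partial:L\to L$, that is, an additive map obeying the product rule, such that
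$$\partial s_a=1\quad(1\le a\le5),\qquad \partial s_a=-1\quad(6\le a\le10).$$
Indeed, a derivation can be prescribed freely on algebraically independent elements, and in case (3) we prescribe $\partial t=1$. In characteristic zero it then extends to $L$.

Write $\partial x=(\partial x_0,\partial x_1,\partial x_2)$. For every scenario $x$,
$$\partial\big(P_x(s_a)\big)=P_{\partial x}(s_a)+(\partial s_a)\,P_x'(s_a). \tag{5}$$
By Lagrange interpolation, there are reals $\alpha_1,\dots,\alpha_{10}$ such that
$$\sum_{a=1}^5\alpha_aQ(s_a)=\sum_{a=6}^{10}\alpha_aQ(s_a)=\tfrac12Q(0)$$
for every real polynomial $Q$ of degree at most four. Put $\alpha_0=-1$.

On the finitely many values that sensor $a$ can read, define
$$\gamma_a(y)=\text{fractional part of }\alpha_a(\partial y)^2,$$
and set $\gamma_a=0$ elsewhere. Use (5), and apply the interpolation formulas to $Q=(P_{\partial x}\pm P_x')^2$. Modulo 1, we obtain
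$$\sum_a\gamma_a\big(P_x(s_a)\big)=\tfrac12(\partial x_0+x_1)^2+\tfrac12(\partial x_0-x_1)^2-(\partial x_0)^2=x_1^2 .$$
The cost vanishes on every scenario. This completes the proof of Theorem 2.1. □

### 2.4 Why do the scenarios fail?

In the counterexample of [5], the observation identifies the scenario. This is not the mechanism here. Theorem 2.1 covers long generalized arithmetic progressions generated by vectors from the kernels of the sensors, on which each reading is shared by arbitrarily many scenarios.

The cause is that no finite set can distinguish a measurable policy from the nonmeasurable one defined by a derivation of $\mathbb R$. For this problem, changing the law of the noise cannot be enough, and the information has to be treated separately, as [5] recommends.

Derivations vanish on algebraic numbers, so the construction breaks down for algebraic locations. The next section shows that no other obstruction takes its place.

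## 3. Existence and convergence theorems

We use the following assumptions.

- $\boldsymbol{H_1}$: the law $\mu$ has a density $\rho$.
- $\boldsymbol{H_2}$: for all $i$ and $l$, either $W_i\subset W_l$, or $W_l\subset W_i$, or $W_i\cap W_l=\{0\}$.
- $\boldsymbol{H_3}$: the entries of the matrices $H_i$ are algebraic numbers.

Assumption $\boldsymbol{H_2}$ concerns pairs only. It holds for any number of scalar sensors, and for multi-stage problems. It also holds for any number of controllers who each remember their own past readings, provided that the complete records of any two of them are linearly independent.

**Theorem 3.1.** *Assume $\boldsymbol{H_1}$ and $\boldsymbol{H_2}$. If $j:U\times\mathbb R^d\to[0,+\infty]$ is Borel, and lower semicontinuous in $u$, then the infimum $V(\mu)$ is attained.*

We now define the scenarios.

**Rational entries.** Let $\boldsymbol z$ be uniform on $[0,1)^d$. We use the randomly shifted grid
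$$\mu_N:=N^{-d}\sum_{x\in(\boldsymbol z+\mathbb Z^d)/N,\ |x|\le N}\rho(x)\,\delta_x . \tag{6}$$

**Algebraic entries.** Let $K\subset\mathbb R$ be the number field generated by the entries, and let $e$ be its degree. As an $\mathbb R$-algebra, $K\otimes_{\mathbb Q}\mathbb R=\mathbb R\times A$, the first factor corresponding to the inclusion $K\subset\mathbb R$. A basis of $K$ over $\mathbb Q$ thus identifies $\mathbb R^{de}$ with $\mathbb R^d\times A^d$.

Let $\tilde\mu$ be the product of $\mu$ and the uniform law on a ball of $A^d$. Form the measure $\tilde\mu_N$ on $\mathbb R^{de}$ by (6), and let $\mu_N$ be its projection on $\mathbb R^d$. Its support is a piece of a cut-and-project set in the sense of Meyer [16]. When $K=\mathbb Q$ we recover (6).

In both cases, $\mu_N$ is finitely supported and does not depend on the cost.

**Theorem 3.2.** *Assume $\boldsymbol{H_1}$, $\boldsymbol{H_2}$ and $\boldsymbol{H_3}$. If $j\ge0$ is Borel, bounded, and continuous in $u$, then*
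$$\mathbb E\,V(\mu_N)\le V(\mu)\qquad\text{and}\qquad\lim_{N\to\infty}\mathbb E\,\big|V(\mu_N)-V(\mu)\big|=0 .$$

Together with Theorem 2.1, this gives the following dichotomy.

**Corollary 3.1.** *For problem (2)–(3), there are finitely supported measures $\nu_n$ with $V(\nu_n)\to V(\mu)$ if and only if $t$ is algebraic.*

Both theorems rest on one proposition, which covers two cases. On any space $\mathbb R^m$, let $\lambda_n$ denote:

- in case **(C)**, Lebesgue measure;
- in case **(D)**, $N_n^{-m}$ times the counting measure of $N_n^{-1}\mathbb Z^m$, where the integers $N_n$ tend to infinity.

In case (D) the $H_i$ are assumed rational. Let $\mathbb P_n$ be the probability on $\mathbb R^d$ proportional to $e^{-|x|^2}\lambda_n(dx)$.

**Proposition 3.1.** *Assume $\boldsymbol{H_2}$, and let $(\gamma^n)$ be any sequence of policies. In cases (C) and (D), the laws of $(\gamma^n(x),x)$ under $\mathbb P_n$ converge weakly, along a subsequence, to the law of $(\gamma^{\boldsymbol\zeta}(\boldsymbol x),\boldsymbol x)$. Here $\boldsymbol x$ has density proportional to $e^{-|x|^2}$, $(\gamma^\zeta)$ is a jointly measurable family of policies, and $\boldsymbol\zeta$ is independent of $\boldsymbol x$.*

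In other words, fast oscillations achieve nothing that cannot be achieved by drawing a measurable policy at random beforehand.

*Proof of Theorem 3.1.* Apply case (C) to a minimizing sequence. The laws of $(\gamma^n(x),x)$ all have the same second marginal, with Gaussian density $\rho_0$. On such a set of laws, the integral of the nonnegative normal integrand $j\rho/\rho_0$ is weakly lower semicontinuous [1]. Hence
$$\mathbb E\int j\big(\gamma^{\boldsymbol\zeta}(x),x\big)\,\mu(dx)\le V(\mu),$$
and $\gamma^\zeta$ is optimal for almost every $\zeta$. □

*Proof of Theorem 3.2.* Since $\mathbb E\,\mu_N\le\mu$, evaluating any fixed policy gives $\mathbb E\,V(\mu_N)\le V(\mu)$.

**Step 1: rational entries and continuous data.** For $\varphi\in C_c(U\times\mathbb R^d)$, set
$$v(\varphi)=\inf_\gamma\int\varphi(\gamma(x),x)\,dx,\qquad v_{N,z}(\varphi)=\min_\gamma N^{-d}\sum_{x\in(z+\mathbb Z^d)/N}\varphi(\gamma(x),x).$$
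Translates of policies are policies, and $\varphi$ is uniformly continuous. Hence $v_{N,z}(\varphi)-v_{N,0}(\varphi)\to0$ uniformly in $z\in[0,1)^d$. Since $\mathbb E\,v_{N,\boldsymbol z}(\varphi)\le v(\varphi)$, we get $\limsup v_{N,0}(\varphi)\le v(\varphi)$.

Now choose $N_n$ realizing the lower limit, and apply case (D) to optimal policies for these grids. The test function $\varphi(u,x)e^{|x|^2}$ gives
$$\liminf_N v_{N,0}(\varphi)=\mathbb E\int\varphi\big(\gamma^{\boldsymbol\zeta}(x),x\big)\,dx\ge v(\varphi).$$
Thus $v_{N,z}(\varphi)\to v(\varphi)$ uniformly in $z$.

**Step 2: rational entries.** The function $j\rho$ belongs to $L^1(\mathbb R^d;C(U))$. Given $\eta>0$, choose $\varphi\in C_c(U\times\mathbb R^d)$ with $\int\sup_u|j\rho-\varphi|\,dx\le\eta$. Then $|V(\mu)-v(\varphi)|\le\eta$. For large $N$ we also have $\mathbb E|V(\mu_N)-v_{N,\boldsymbol z}(\varphi)|\le\eta$. Step 1 gives the result.

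**Step 3: algebraic entries.** Each $H_i$ is a $K$-linear map on $K^d$. It therefore defines a rational matrix $\tilde H_i$ on $\mathbb R^{de}$.

Assumption $\boldsymbol{H_2}$ says that any two kernels are nested or have the whole space as their sum. These are rank conditions. They hold over $K$, hence also for the $\tilde H_i$.

On $\mathbb R^d\times A^d$ we have $\tilde H_i(x,x')=(H_ix,H_i'x')$ for some linear maps $H_i'$. Let $\tilde V$ be the value function for the observations $\tilde H_i$ and the cost $j(u,x)$. Every original policy is a policy of this lifted problem. Conversely, fixing $x'$ turns a lifted policy into an original one. Since $\tilde\mu$ is a product measure, it follows that
$$\tilde V(\tilde\mu)=V(\mu),\qquad \tilde V(\tilde\mu_N)\le V(\mu_N).$$
By Step 2, $\tilde V(\tilde\mu_N)\to V(\mu)$ in $L^1$. Since $\mathbb E\,V(\mu_N)\le V(\mu)$, the nonnegative difference $V(\mu_N)-\tilde V(\tilde\mu_N)$ tends to zero in $L^1$. □

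**Remark 3.1.** Take increasing finite subfields generating each $\sigma(H_i\boldsymbol\xi)$. Policies measurable with respect to them approximate any policy in probability. Under the assumptions of Theorem 3.2, the corresponding values therefore decrease to $V(\mu)$. Methods (i) and (ii) together enclose $V(\mu)$ in intervals whose length tends to zero.

**Remark 3.2.** The grid (6) can fail for piecewise linear observations. Let $x$ be uniform on $[0,1)^2$. Three decisions $u_i=\pm1$ observe the pairwise independent variables $x_1$, $x_2$ and $y=(x_1+x_2)\bmod 1$. The cost is 0 if $u_1u_2u_3=(-1)^{x_1+x_2-y}$, and 1 otherwise.

On the grid, the three decisions know the integers $Nx_1-z_1$, $Nx_2-z_2$ and $Ny-z_1-z_2$ respectively. Playing their parities gives $V(\mu_N)=0$ for every odd $N$.

For the exact problem, put $F_i(y)=\gamma_i(y)e^{\mathrm i\pi y}$ on $[0,1)$. The expected cost is
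$$\tfrac12-\tfrac12\sum_{m\in\mathbb Z}\hat F_1(m)\hat F_2(m)\overline{\hat F_3(m)} .$$
For a suitable phase $\phi$, we have $|\hat F_1(m)|\le\int_0^1|\cos(\pi(1-2m)y+\phi)|\,dy=2/\pi$. By Parseval's identity, $V(\mu)\ge\frac12-\frac1\pi>0$.

## 4. Limits of policies

We prove Proposition 3.1. We shall see that correlated oscillations of the decisions are carried by polynomial orbits on nilmanifolds. We shall also see that these orbits can be slowed down without giving any decision new information.

### 4.1 Framework

Merge the decisions that have the same $W_i$. A decision with $W_i=\{0\}$ is a constant, which converges along a subsequence, so we set it aside. Keeping its kernel, we may assume that $H_i$ maps $\mathbb R^d$ onto $\mathbb R^{d_i}$. In case (D), we may assume that it maps $\mathbb Z^d$ onto $\mathbb Z^{d_i}$.

**Limit variables.** Fix a nonprincipal ultrafilter on $\mathbb N$. All limits in $n$ are taken along it, and "most $n$" means all $n$ in some set of the ultrafilter. In a metric space, such a limit is also the limit of a subsequence.

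By Kolmogorov's theorem, there is a probability space with the following property. To each sequence $(a_n)$ of Borel maps from $\mathbb R^d$ to a compact metric space corresponds a random variable $\boldsymbol a$, and joint laws of these variables are the limits of the joint laws under $\mathbb P_n$. The identity map, with values in the one-point compactification, gives the Gaussian variable $\boldsymbol x$. The policies $\gamma^n$ give $\boldsymbol u$.

In case (D), let $\kappa_n(x)=N_nx$ on the grid, viewed in the profinite completion $\widehat{\mathbb Z}^d$. The variable $\boldsymbol\kappa$ records all residue classes of the grid point. It is uniform and independent of $\boldsymbol x$. In case (C), let $\boldsymbol\kappa$ be a constant.

Let $\mathcal Y_i$ be the σ-field generated by the sequences of the form $a_n\circ H_i$. Every bounded $\mathcal Y_i$-measurable variable $\boldsymbol f$ comes, almost surely, from a uniformly bounded sequence of this form. To see this, choose such sequences $f^{(r)}$, with a common bound, satisfying $\|\boldsymbol f^{(r)}-\boldsymbol f\|_2<2^{-r}$. Then take $f_n=f_n^{(r(n))}$, where $r(n)$ is the largest $r\le n$ such that $\|f_n^{(a)}-f_n^{(b)}\|_{L^2(\mathbb P_n)}<2^{1-a}$ for all $a\le b\le r$.

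**Nilmanifolds.** A nilmanifold is a quotient $G/\Gamma$, where $G$ is a connected, simply connected nilpotent Lie group and $\Gamma$ is a lattice. Let $\mathfrak g$ be the Lie algebra and $\mathfrak g_{\mathbb Q}$ the rational span of $\log\Gamma$. We use the following standard facts [8, Chapter 5].

- $\mathfrak g_{\mathbb Q}$ is a rational form of $\mathfrak g$. A connected subgroup with rational Lie algebra meets $\Gamma$ in a lattice.
- The conjugates of $\Gamma$ by elements of $\exp\mathfrak g_{\mathbb Q}$ are commensurable with $\Gamma$.
- For each finitely generated additive subgroup $\Lambda\subset\mathfrak g_{\mathbb Q}$, there is $q\ge1$ with $\exp(q\Lambda)\subset\Gamma$.

A *nilorbit* on $\mathbb R^m$ is a sequence of maps $\theta_n(y)=g_n(y)\Gamma$, where $\log g_n$ is a polynomial of degree at most $D$ without constant term. The nilmanifold and $D$ do not depend on $n$.

Let $\mathfrak g_l$ be the term of index $\lceil l/D\rceil$ in the lower central series, so that $\mathfrak g_0=\dots=\mathfrak g_D=\mathfrak g$. The polynomials
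$$\sum_{\alpha\ne0}y^\alpha X_\alpha,\qquad X_\alpha\in\mathfrak g_{|\alpha|}, \tag{7}$$
form a finite-dimensional nilpotent Lie algebra containing every $\log g_n$. The maps $g_n$, and their compositions with affine maps, are polynomial sequences in the sense of [10] for the filtration $(\exp\mathfrak g_l)$.

Let $\mathcal Z$ be the σ-field generated by all nilorbits on $\mathbb R^d$. Let $\mathcal Z_i\subset\mathcal Z\cap\mathcal Y_i$ be generated by those of the form $\theta_n\circ H_i$. Finitely many nilorbits form a single nilorbit on the product nilmanifold. Hence the variables $F(\boldsymbol\theta)$, with $F$ continuous, are dense in $L^2(\mathcal Z)$. The nilorbits $y\mapsto y/r \bmod \mathbb Z^m$, $r\ge1$, show that $\boldsymbol x$ is $\mathcal Z$-measurable and that $H_i\boldsymbol x$ is $\mathcal Z_i$-measurable.

We rely on two known theorems.

**Theorem A** (Green, Tao and Ziegler [11]). *Given $r\ge2$ and $\delta>0$, there are finitely many nilmanifolds and constants $c,C>0$ with the following property. Let $f:\mathbb Z\to[-1,1]$ be supported in an interval of $M$ integers, and suppose that*
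$$\sum_{v\in\mathbb Z,\,h\in\mathbb Z^r}\ \prod_{\omega\in\{0,1\}^r}f(v+\omega\cdot h)\ge\delta M^{r+1}.$$
*Then $|\sum_vf(v)F(a^vb\Gamma)|\ge cM$ for one of these nilmanifolds, some $a,b\in G$, and some $C$-Lipschitz function $F:G/\Gamma\to[-1,1]$.*

**Theorem B** (Green and Tao [10, Theorem 8.6 and erratum], with equal side lengths). *Fix a nilmanifold with a rational filtration, an integer $d$, and $\delta>0$. There are a constant $C$ and finitely many nonzero continuous homomorphisms $\chi:G\to\mathbb R$, with $\chi(\Gamma)\subset\mathbb Z$, having the following property. Let $g:\mathbb Z^d\to G$ be a polynomial sequence. Suppose that, for some Lipschitz $F$, the average of $F(g(v)\Gamma)$ over $\{1,\dots,M\}^d$ differs from the Haar integral of $F$ by more than $\delta\|F\|_{\rm Lip}$. Then, for one of these $\chi$,*
$$\chi(g(v))=\sum_\alpha\beta_\alpha\binom v\alpha\quad\text{with}\quad\operatorname{dist}(\beta_\alpha,\mathbb Z)\le CM^{-|\alpha|}\ \text{ for }\alpha\neq0 .$$

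### 4.2 Slowing down nilorbits

The next proof follows the induction behind the factorization theorem of [10]. The additional point is that all factors stay in a prescribed Lie algebra, which will encode the measurability constraints.

**Lemma 4.1.** *Let $\mathfrak p$ be a finite-dimensional Lie algebra of polynomial maps $\mathbb R^d\to\mathfrak g$ vanishing at 0. In case (D), assume that $\mathfrak p$ is spanned by homogeneous polynomials with coefficients in $\mathfrak g_{\mathbb Q}$. Let $\theta_n=g_n\Gamma$ with $g_n\in\exp\mathfrak p$. Then there is $p\in\exp\mathfrak p$ such that $\big(p(\boldsymbol x)^{-1}\boldsymbol\theta,\boldsymbol\kappa\big)$ is independent of $\boldsymbol x$.*

*Proof.* By the Baker–Campbell–Hausdorff formula, $\exp\mathfrak p$ is a group under pointwise multiplication. We argue by induction on $\dim G$. If $\boldsymbol\theta$ is Haar distributed and independent of $(\boldsymbol x,\boldsymbol\kappa)$, take $p=1$. This includes the case $\dim G=0$. Assume from now on that it is not so.

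**Step 1: a character.** We claim that there is a nonzero homomorphism $\chi:G\to\mathbb R$, with $\chi(\Gamma)\subset\mathbb Z$, such that for most $n$
$$\chi(g_n(x))=b_n(x)+z_n(N_nx). \tag{8}$$
Here $b_n$ and $z_n$ are polynomials of bounded degree without constant term. The coefficients of $b_n$ are bounded, and those of $z_n$ are integers. In case (C), the last term is absent.

In case (D), there are a cube, a residue class modulo some $q_0$, and a Lipschitz function $F$ of mean zero, such that the averages of $F(\theta_n)$ over the corresponding grid points have a nonzero limit. Up to a negligible fraction, these points are $(m_n+q_0v)/N_n$, with $v\in\{1,\dots,M_n\}^d$, $M_n\asymp N_n$ and $m_n=O(N_n)$.

Apply Theorem B. The character is the same for most $n$. Split each $\beta_\alpha$ into an integer and a remainder. The remainders give a polynomial in $x$ with bounded coefficients. After multiplying $\chi$ by a fixed integer, the integer parts give a polynomial in $N_nx$ with integer coefficients. Subtracting the values at 0 yields (8).

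In case (C), choose a cube and $F$ in the same way. Take auxiliary integers $N_n\to\infty$ so large that Riemann sums of mesh $1/N_n$ have the same nonzero limit, and that the coefficients of $\log g_n$ are $o(N_n)$. The previous argument gives (8). The coefficients of $z_n$ then tend to zero, so they vanish for most $n$.

**Step 2: lifting the two terms.** Let $E=\{d\chi\circ P:P\in\mathfrak p\}$. This vector space contains $\chi\circ g_n$. In case (C), it therefore contains $b_n$.

In case (D), $E$ is invariant under dilations and is defined by linear equations with integer coefficients. It contains $b_n(\cdot/N_n)+z_n$, and the coefficients of $b_n(\cdot/N_n)$ tend to zero. Hence $z_n$ satisfies these equations exactly for most $n$. Thus both $z_n$ and $b_n$ belong to $E$.

Using a linear right inverse $E\to\mathfrak p$, we obtain $\varepsilon_n\in\exp\mathfrak p$ with $\chi\circ\varepsilon_n=b_n$. These maps converge, locally uniformly, to some $\varepsilon\in\exp\mathfrak p$.

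In case (C), put $r_n=1$. In case (D), choose $P_1,\dots,P_J\in\mathfrak p$ with rational coefficients, whose images form a $\mathbb Z$-basis of the polynomials of $E$ with integer coefficients. For $(w,v)\in\mathbb Z^J\times\mathbb R^d$, define
$$R(w,v)=\prod_{l=1}^J\exp\big(w_lP_l(v)\big).$$
Let $w^n$ be the coordinate vector of $z_n$ in this basis, and put $r_n(x)=R(w^n,N_nx)$. Then $r_n\in\exp\mathfrak p$ and $\chi(r_n(x))=z_n(N_nx)$.

The map $a\mapsto R(a)\Gamma$ is periodic on $\mathbb Z^{J+d}$. Indeed, $\log\big(R(a)^{-1}R(a+a')\big)$ is a polynomial in $(a,a')$ with rational coefficients, and it vanishes at $a'=0$. Let $\Lambda$ be the additive group generated by its coefficients. For $a'\in q\mathbb Z^{J+d}$, its value lies in $q\Lambda$, and we can choose $q$ with $\exp(q\Lambda)\subset\Gamma$.

The class of $w^n$ modulo $q$ is the same for most $n$. Hence, on the grid, $r_n(x)\Gamma=\varrho(\kappa_n(x))$ for a fixed locally constant map $\varrho$. This map takes finitely many values $r\Gamma$, with $r\in\exp\mathfrak g_{\mathbb Q}$. In case (C), let $\varrho$ be the constant $\Gamma$.

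**Step 3: induction.** The map $g_n'=\varepsilon_n^{-1}g_nr_n^{-1}$ belongs to $\exp\mathfrak p'$, where $\mathfrak p'=\{P\in\mathfrak p:d\chi\circ P=0\}$. It takes its values in $G'=\ker\chi$.

Let $\Gamma'$ be the intersection of $G'$ with the stabilizers $r\Gamma r^{-1}$ of the values of $\varrho$. It is a lattice of $G'$ commensurable with $G'\cap\Gamma$, and $\mathfrak p'$ satisfies the assumptions of the lemma for $G'/\Gamma'$.

The map $\Phi(g'\Gamma',\kappa)=g'\varrho(\kappa)$ is well defined, continuous and $G'$-equivariant. With $\theta'_n=g_n'\Gamma'$, we have
$$\boldsymbol\theta=\varepsilon(\boldsymbol x)\,\Phi(\boldsymbol\theta',\boldsymbol\kappa)\quad\text{almost surely}.$$
Let $p'$ be given by the induction hypothesis, and set $p=\varepsilon p'$. Then
$$p(\boldsymbol x)^{-1}\boldsymbol\theta=\Phi\big(p'(\boldsymbol x)^{-1}\boldsymbol\theta',\boldsymbol\kappa\big),$$
which proves the lemma. □

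**Lemma 4.2.** *For each $i$, let $\boldsymbol\theta_i=(\boldsymbol\theta_{i,l})_{l\ge1}$ come from countably many nilorbits composed with $H_i$. There is a random variable $\boldsymbol\omega$, independent of $\boldsymbol x$, such that each $\boldsymbol\theta_i$ is a continuous function of $(H_i\boldsymbol x,\boldsymbol\omega)$.*

*Proof.* Let $\mathfrak p_{i,l}$ be the algebra (7) of the nilorbit $(i,l)$, composed with $H_i$. Set
$$\mathfrak p^L=\bigoplus_{i,\ l\le L}\mathfrak p_{i,l},\qquad\boldsymbol\theta^L=(\boldsymbol\theta_{i,l})_{i,\ l\le L}.$$
By Lemma 4.1, the following set is nonempty:
$$A_L=\{p\in\exp\mathfrak p^L:\ p(\boldsymbol x)^{-1}\boldsymbol\theta^L\text{ is independent of }\boldsymbol x\}.$$

Fix $p\in A_L$, and let $\nu$ be the law of $p(\boldsymbol x)^{-1}\boldsymbol\theta^L$. The law of $\boldsymbol\theta^L$ given $\boldsymbol x=x$ is the translate $p(x)\nu$. Another element $p'$ belongs to $A_L$ exactly when $p'(x)\nu'=p(x)\nu$ for some $\nu'$ and almost every $x$. By continuity this then holds for every $x$, and $x=0$ gives $\nu'=\nu$.

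Thus $p'\in A_L$ exactly when $p^{-1}p'$ takes its values in the stabilizer of $\nu$. Since $\mathbb R^d$ is connected, these values lie in the identity component of the stabilizer. It follows that $A_L$ is a coset of $\exp\mathfrak q$ for a subalgebra $\mathfrak q\subset\mathfrak p^L$.

For $L'\ge L$, the projections of $A_{L'}$ into $A_L$ form a decreasing sequence of cosets of the same kind. By dimension, this sequence is eventually constant. The eventual images project onto one another, so we can choose compatible elements for all $L$.

We obtain polynomial maps $p_{i,l}$ on $\mathbb R^{d_i}$ such that the family
$$\boldsymbol\omega=\big(p_{i,l}(H_i\boldsymbol x)^{-1}\boldsymbol\theta_{i,l}\big)_{i,l}$$
is independent of $\boldsymbol x$. Finally, $\boldsymbol\theta_{i,l}=p_{i,l}(H_i\boldsymbol x)\,\boldsymbol\omega_{i,l}$. □

### 4.3 Conditional independence

For a bounded real function $f$ with compact support in $\mathbb R^m$, the Gowers norm associated with $\lambda_n$ is defined by
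$$\|f\|_{U^r}^{2^r}=\int\prod_{\omega\in\{0,1\}^r}f(y+\omega\cdot h)\ \lambda_n(dy)\,\lambda_n(dh_1)\cdots\lambda_n(dh_r).$$

**Lemma 4.3.** *Let $f_n:\mathbb R^m\to[-1,1]$ be Borel functions supported in a fixed cube. Suppose that $\lim\int f_nF(\theta_n)\,d\lambda_n=0$ for every nilorbit and every continuous $F$. Then $\lim\|f_n\|_{U^r}=0$ for every $r\ge2$.*

*Proof.* Suppose that $\|f_n\|_{U^r}>\delta$ for most $n$.

*Case (D).* Let the cube be $[-B,B]^m$, with $B$ an integer, and put $\iota(v)=\sum_lv_l(5BN_n)^{l-1}$. On the integer points of $[-BN_n,BN_n]^m$, this linear map is injective and preserves the relation $v+v'=v''+v'''$ in both directions. It therefore matches parallelepipeds bijectively. Its image lies in an interval of length $O(N_n^m)$.

Apply Theorem A to the transported function. We obtain
$$\Big|\int f_n(y)\,F_n\big(a_n^{\iota(N_ny)}b_n\Gamma\big)\,\lambda_n(dy)\Big|\ge c'.$$
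The constant $c'>0$, the Lipschitz bound and the finite list of nilmanifolds depend only on $(\delta,r,m,B)$. The nilmanifold is the same for most $n$, and $b_n$ can be taken in a fixed compact set.

Put $g_n(y)=b_n^{-1}a_n^{\iota(N_ny)}b_n$. This defines a nilorbit with $D=1$. The functions $F_n(b_n\,\cdot)$ converge uniformly to some $F$, and the assumption is contradicted.

*Case (C).* First let $f$ be a single continuous function, bounded by 1 and supported in a cube, with $\|f\|_{U^r}>\delta$. Its Gowers norms on the grids $n^{-1}\mathbb Z^m$ converge to $\|f\|_{U^r}$. The previous argument yields a nilorbit whose correlation with $f$ on these grids has a limit of modulus at least $c'$.

Apply case (D) of Lemma 4.1 on $\mathbb R^m$, with the algebra (7). It shows that this limit equals $\iint f(y)F(p(y)\omega)\,dy\,\nu(d\omega)$ for some probability $\nu$. Hence, for some $b$ in a fixed compact set,
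$$\Big|\int f(y)\,F\big(p(y)b\Gamma\big)\,dy\Big|\ge c'.$$
The degree of $\log p$ is bounded in terms of the nilmanifold alone.

By approximation in $L^1$, the same conclusion holds for Borel $f$, with a slightly larger cube and $c'/2$ in place of $c'$. Apply it to each $f_n$. Conjugating by $b_n$ and passing to the limit as before gives a contradiction. □

The next lemma is a version of the usual generalized von Neumann inequality.

**Lemma 4.4.** *Let $L_0,\dots,L_r$, $r\ge1$, be linear maps on $\mathbb R^{d'}$, with integer matrices in case (D). Assume that $L_0:\mathbb R^{d'}\to\mathbb R^m$ maps $\ker L_l$ onto $\mathbb R^m$ for each $l\ge1$. Let $f_{l,n}$ be Borel functions bounded by 1, and assume that $\lim\|w'f_{0,n}\|_{U^{r+1}}=0$ for all $w'\in C_c(\mathbb R^m)$. Then, for every $w\in C_c(\mathbb R^{d'})$,*
$$\lim\int w(x)\prod_{l=0}^rf_{l,n}(L_lx)\,\lambda_n(dx)=0 .$$

*Proof.* Choose matrices $A_l$, integer in case (D), and an integer $q\ge1$, such that $L_lA_l=0$ and $L_0A_l=qI$. Replace $x$ by $x+\sum_{l\ge1}A_lh_l$, and average over $h_l\in[0,\delta)^m$ with respect to $\lambda_n$. Leaving $w$ unshifted causes an error that tends to zero with $\delta$, uniformly in $n$.

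For fixed $x$, the factor of index $l\ge1$ does not depend on $h_l$. After $r$ applications of the Cauchy–Schwarz inequality, the $2^r$-th power of the average is at most $B_n(L_0x)$, where
$$B_n(y)=\mathbb E_{h^0,h^1}\prod_{\omega\in\{0,1\}^r}f_n\Big(y+q\sum_lh_l^{\omega_l}\Big)\ge0 .$$
Here $h^0,h^1$ are independent copies of $h$, and $f_n=w'f_{0,n}$, with $w'=1$ on a large enough ball.

The image of $|w|\lambda_n$ under $L_0$ has bounded density with respect to $\lambda_n$. By Hölder's inequality, it suffices to show that $\int B_n\,d\lambda_n\to0$ for fixed $\delta$.

This integral equals $\mathbb E\,c_n\big(q(h^1-h^0)\big)$, where $c_n(h)=\int\prod_\omega f_n(y+\omega\cdot h)\,\lambda_n(dy)$. The law of $q(h^1-h^0)$ has a density bounded by a constant $C_\delta$. Hence
$$\Big(\int B_n\,d\lambda_n\Big)^2\le C_\delta\int c_n^2\,d\lambda_n=C_\delta\,\|f_n\|_{U^{r+1}}^{2^{r+1}}\longrightarrow0 .\qquad\square$$

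**Lemma 4.5.** *Let $I$ be a set of indices whose spaces $W_i$ meet pairwise in $\{0\}$. For $i\in I$, let $\boldsymbol f_i$ be bounded and $\mathcal Y_i$-measurable. Then*
$$\mathbb E\Big[\prod_{i\in I}\boldsymbol f_i\ \Big|\ \mathcal Z\Big]=\prod_{i\in I}\mathbb E[\boldsymbol f_i\mid\mathcal Z_i].$$

*Proof.* Split each $\boldsymbol f_i$ into $\mathbb E[\boldsymbol f_i\mid\mathcal Z_i]$ and a remainder. It suffices to prove the following: if one factor, say $\boldsymbol f_1$, satisfies $\mathbb E[\boldsymbol f_1\mid\mathcal Z_1]=0$, then
$$\mathbb E\Big[w(\boldsymbol x)\,F(\boldsymbol\theta)\prod_{i\in I}\boldsymbol f_i\Big]=0 \tag{9}$$
for every nilorbit on $\mathbb R^d$, every continuous $F$ and every $w\in C_c(\mathbb R^d)$.

Represent each $\boldsymbol f_i$ by a bounded sequence $f_{i,n}\circ H_i$. The image of $\mathbb P_n$ under $H_1$ has a density with respect to $\lambda_n$. This density converges locally uniformly to a positive continuous function, since in case (D) it is a Riemann sum of a Gaussian. As $H_1\boldsymbol x$ is $\mathcal Z_1$-measurable, Lemma 4.3 applies to $w'f_{1,n}$ for every $w'\in C_c$. All Gowers norms of these functions therefore tend to zero.

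To handle $F(\boldsymbol\theta)$, we use the classical constraint satisfied by nilorbits along arithmetic progressions (see [9, §12]). Let $r$ be such that $\mathfrak g_r=0$. Polynomial sequences $\mathbb Z\to G$ form a group, and they are exactly the products $l\mapsto\prod_{a<r}c_a^{\binom la}$ with $c_a\in\exp\mathfrak g_a$ [10, §6]. This has two consequences. First, the group is compact modulo the subgroup of $\Gamma$-valued sequences. Second, a sequence that lies in $\Gamma$ at $r$ consecutive integers lies in $\Gamma$ everywhere.

Thus the tuples $(g(l)\Gamma)_{0\le l\le r}$ form a compact set, on which the last $r$ entries determine the first, and hence determine it continuously. Apply this to $l\mapsto g_n(x+lh)$. By the Stone–Weierstrass theorem, $F(\theta_n(x))$ is approximated, uniformly in $(n,x,h)$, by finite sums of products
$$\prod_{l=1}^rF_l\big(\theta_n(x+lh)\big).$$

Insert such a product in (9), and average over $h$ with a continuous compactly supported weight. We obtain an integral over $(x,h)\in\mathbb R^{2d}$ involving the maps $H_ix$ and $x+lh$. The map $L_0(x,h)=H_1x$ is onto when restricted to the kernel of any of the others. For $H_i$, this is the condition $W_1\cap W_i=\{0\}$. Lemma 4.4 gives (9). □

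### 4.4 Proof of Proposition 3.1

Let $S_i=\{l:W_l\subsetneq W_i\}$, and let $\boldsymbol v_i=(\boldsymbol u_{S_i},\boldsymbol u_i)$. This variable is $\mathcal Y_i$-measurable.

The conditional law of $\boldsymbol v_i$ given $\mathcal Z_i$ is a Borel function of countably many generators $\boldsymbol\theta_i$ of $\mathcal Z_i$. By Lemma 4.5 with $I=\{i\}$, it is also the conditional law given $\mathcal Z$. Disintegrating it, we obtain a Borel kernel
$$Q_i(du_i\mid u_{S_i},\theta_i),$$
which is the conditional law of $\boldsymbol u_i$ given $\mathcal Z$ and $\boldsymbol u_{S_i}$.

By $\boldsymbol{H_2}$, the maximal spaces $W_l$, $l\in S_i$, meet pairwise in $\{0\}$. Since no space is zero, the corresponding sets $S_l\cup\{l\}$ partition $S_i$. By Lemma 4.5, the corresponding variables $\boldsymbol v_l$ are independent given $\mathcal Z$. The same holds for the maximal spaces of the whole family.

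By induction along the inclusions, the conditional law of $\boldsymbol u$ given $\mathcal Z$ is therefore
$$\prod_iQ_i(du_i\mid u_{S_i},\boldsymbol\theta_i), \tag{10}$$
the kernels being composed in order of increasing $\dim W_i$.

Each kernel can be realized as a Borel function $\Psi_i(u_{S_i},\theta_i,\eta_i)$ of a uniform variable $\eta_i$ [14, Lemma 3.22]. Take uniform variables $\boldsymbol\eta_i$, independent of one another and of everything else. Define recursively
$$\boldsymbol u_i'=\Psi_i(\boldsymbol u'_{S_i},\boldsymbol\theta_i,\boldsymbol\eta_i).$$
Since $\boldsymbol x$ is $\mathcal Z$-measurable, (10) shows that $(\boldsymbol u',\boldsymbol x)$ has the law of $(\boldsymbol u,\boldsymbol x)$.

By Lemma 4.2, $\boldsymbol\theta_i$ is a function of $(H_i\boldsymbol x,\boldsymbol\omega)$, with $\boldsymbol\omega$ independent of $\boldsymbol x$. For $l\in S_i$, the observation $H_l\boldsymbol x$ is a function of $H_i\boldsymbol x$. By induction, $\boldsymbol u_i'$ is a Borel function of $H_i\boldsymbol x$ and of $\boldsymbol\zeta=(\boldsymbol\omega,\boldsymbol\eta)$. The variable $\boldsymbol\zeta$ is independent of $\boldsymbol x$, and the proposition is proved. □

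## 5. Conclusion

For a noise with a density and observations satisfying $\boldsymbol{H_2}$, the existence of optimal solutions requires no condition on the coefficients. A convergent scenario approximation exists when they are algebraic, and may fail to exist otherwise. We compare these results with earlier approaches.

**Discretizing the information.** Barty [2] and Carpentier, Chancelier and De Lara [5] approximate the σ-field from inside. Saldi, Yüksel and Linder [20] quantize the observations of a team. Theorem 2.1 shows that such methods cannot always be replaced by a good choice of scenarios. Under its assumptions, Theorem 3.2 supplies matching lower bounds.

**Pennanen's approach.** In the formulation given in [5], the method of [18] uses a quantizer $q$ such that $\sigma(H_i\circ q)\subset\sigma(H_i)$. Discrete policies then extend to admissible ones.

For Gaussian noise and the sensors $x_1$, $x_2$, $x_1+x_2$, this condition reads $q(x)=(a(x_1),b(x_2))$ with $a(x_1)+b(x_2)=c(x_1+x_2)$. Differentiating in the sense of distributions gives $c''=0$, so a finitely valued $q$ is constant. Theorem 3.2 thus covers information patterns for which no useful quantizer of this kind exists.

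**Existence theory for teams.** The results of [17, 12, 21] for nonconvex costs rest on absolute continuity of the law of the observations with respect to a product measure. This fails as soon as more than $d$ pairwise nonproportional scalar sensors observe a noise in $\mathbb R^d$. Weak limits of the individual policies then no longer determine their joint law, because oscillations can resonate. For three directions in the plane, such resonances were analyzed by Joly, Métivier and Rauch [13]. Proposition 3.1 handles any number of linear observations satisfying $\boldsymbol{H_2}$.

**Harmonic analysis.** Candela and Sisask [3] and Candela and Szegedy [4] used nilmanifolds to study limits of extremal problems for linear configurations in cyclic groups. The conclusion of Proposition 3.1 is specific to the nonperiodic setting, as Remark 3.2 shows.

The cost (2) leads to a multilinear oscillatory integral of the kind studied by Christ, Li, Tao and Thiele [7]. For rational linear maps, Christ [6] showed that a polynomial which is not a sum of functions of these maps already fails to be one on some finite set. The computation of §2.3, which is exact before reduction modulo 1, shows that this does not extend to arbitrary real coefficients. Its use of a nonmeasurable additive map is in the spirit of Dehn's invariant.

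Our proofs give no rate of convergence. They do not cover observations that overlap without being nested, nor observations that depend on earlier decisions. We do not know whether Theorems 3.1 and 3.2 remain true without $\boldsymbol{H_2}$.
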